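# The Exact Privacy Budget of Correlated Composition under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCKV protocols of Gu et al. save privacy budget by perturbing a key and its value in a correlated manner. We ask how much correlation can save for *arbitrary* mechanisms under local differential privacy (LDP), if each mechanism must keep its output distribution exactly. For $k$ mechanisms with budget $\epsilon_0$, we determine the least achievable total budget for every $k$ and $\epsilon_0$. It is $2\epsilon_0$ for two mechanisms, $2\epsilon_0+\ln\frac{e^{\epsilon_0}+3}{4}$ for three, and a maximum of $k-1$ explicit terms in general. It is attained under pure LDP by correlating $k$ data-independent coins, and Unary Encoding is the worst case. For unequal budgets we give a bound whose leading constants are optimal at both small and large total budget. If any $r$ reports must also keep their joint distribution, the budget is $\Theta(\epsilon_0\sqrt{kr}+k\epsilon_0^2)$ for $\epsilon_0\le1$.

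## 1 Introduction

Under LDP, a user randomizes her data before it leaves her device. A real record has several parts, which are often collected by different mechanisms. When these mechanisms use independent noise, their budgets add up.

As a motivating example, consider a phone with $k$ applications. One collects a movie rating, another a location, and a third a usage time. Each has a deployed mechanism and an estimator calibrated to it, so the phone cannot change the distribution of any report. However, it is free to choose how the noise in different reports is correlated. The user would like the correlation that leaks least if the applications pool their reports.

Gu et al. [8] showed that correlation helps for key-value data, and proposed extending their analysis to other correlations and data types. Correlated noise is also known to give a budget of order $\epsilon_0\sqrt k$ for binary randomized response [3, 6, 16]. These constructions are tailored to particular mechanisms. They do not identify the best composition theorem that correlation allows, as Kairouz et al. [11] did for independent noise. This paper finds that theorem.

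Our contributions are as follows.

(1) We determine the optimal budget for composing any $k$ mechanisms of equal budget, and give a mechanism that attains it (Theorem 2).

(2) For unequal budgets with $\mu^2=\sum_i\epsilon_i^2$, we prove a bound that behaves as $\sqrt2\mu$ for small $\mu$ and as $\mu^2/8$ for large $\mu$. Both constants are optimal (Theorem 3).

(3) We determine, up to a constant factor, the cost of also preserving all $r$-way statistics (Theorem 4).

(4) As a byproduct, we extend Mattner's sharp inequality for mean absolute deviations [13] to summands that are not identically distributed (Corollary 2).

## 2 Related Work

For independent noise, advanced composition [7] gives a budget of order $\epsilon_0\sqrt{k\ln(1/\delta)}+k\epsilon_0^2$ at the price of an additive $\delta>0$. Kairouz et al. [11] found the exact tradeoff. At $\delta=0$ the budget remains $k\epsilon_0$.

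The closest work concerns binary randomized response. The hypercube sampler of Duchi et al. [6] correlates the signs of $k$ reported bits. Bun et al. [3] gave a pure LDP mechanism that is statistically close to $k$ independent randomized responses. Ohrimenko et al. [16] adapted it to longitudinal data and introduced the idea of drawing the correlated noise in advance, which we also use. Pathegama et al. [17] correlate noise across users, which is a different model. To our knowledge, the exact budget for general mechanisms has not been determined before.

Our proofs borrow several tools. Lemma 1 is a form of the extremal-mechanism decomposition [12, 14], built on the privacy blanket [1]. The duality in Lemma 2 is that of the gain-loss ratio [2]. The reduction to identical coins in Lemma 3 follows the method of Hoeffding [10], and Theorem 3 uses Haagerup's Fourier argument [9]. The constant $1/8$ also arises when exponential mechanisms are composed [4].

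## 3 Preliminaries

### 3.1 Local Differential Privacy

All input and output sets are finite, and all component budgets are positive. We write $M(y|x)$ for the probability that $M$ outputs $y$ on input $x$.

**Definition 1 (LDP).** $M$ is $\epsilon$-LDP if $M(y|x)\le e^\epsilon M(y|x')$ for all $x,x',y$.

**Theorem 1 (Sequential Composition, see [11]).** If each $M_i$ is $\epsilon_i$-LDP, then running $M_1,\dots,M_k$ independently is $(\sum_i\epsilon_i)$-LDP.

### 3.2 Unary Encoding and Notation

**Unary Encoding (UE) [18].** On input $x\in[d]$, UE outputs $d$ independent bits. The bit $y[x]$ is 1 with probability $p$, and every other bit is 1 with probability $a$. It is $\epsilon$-LDP when

$$\frac{p}{1-p}=e^{\epsilon}\frac{a}{1-a}.\tag{1}$$

Optimized Unary Encoding (OUE) is the case $p=1/2$.

**Notation.** For $q\in[0,1]^k$, let $\pi_q$ be the law of independent bits $b_i\sim\mathrm{Bernoulli}(q_i)$, and let $\mathbb E_q$ be its expectation. We write $|b|=\sum_ib_i$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

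## 4 Correlated Composition under LDP

### 4.1 Problem Statement

**System Model.** A user holds a record $x$. There are $k$ collectors, whose mechanisms $M_1,\dots,M_k$ are fixed in advance. Each mechanism may depend on any part of $x$.

**Definition 2 (Faithful Composition).** A mechanism with output $(y_1,\dots,y_k)$ is an *$r$-faithful composition* of $M_1,\dots,M_k$ if, for every $x$ and every $I\subseteq[k]$ with $|I|\le r$, the law of $(y_i)_{i\in I}$ is $\prod_{i\in I}M_i(\cdot|x)$.

With $r=1$, every collector's estimator keeps its distribution, and hence its bias and error. With $r=k$, the noise is independent.

**Threat Model.** The adversary knows the composition and sees all $k$ reports. It does not see the user's internal randomness.

**Objectives and Challenges.** Let $\epsilon_r^*(\epsilon_1,\dots,\epsilon_k)$ be the least $\epsilon$ such that *every* tuple of $\epsilon_i$-LDP mechanisms has an $r$-faithful composition that is $\epsilon$-LDP. Our goal is to compute it. The difficulty is that the $k$ mechanisms can be unrelated even when their budgets agree, so we cannot average over a symmetry.

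### 4.2 PCKV

With key budget $\epsilon_1$ and value budget $\epsilon_2$, PCKV-UE has total budget $\max\{\epsilon_2,\ \epsilon_1+\ln[2/(1+e^{-\epsilon_2})]\}$ [8]. The saving comes from giving a falsely reported key a uniformly random value, so the value channel is designed around the key channel. Theorem 2 shows that some such structure is needed for two mechanisms, since in general they admit no saving. From three mechanisms on, a saving is always available.

## 5 Proposed Framework and Mechanism

We first reduce the problem to one about $k$ coins (Sec. 5.1). We then solve it for equal budgets (Sec. 5.2), and treat unequal budgets and joint statistics (Sec. 5.3).

### 5.1 Reduction to Coins

**Lemma 1 (Coin Decomposition).** For every $\epsilon$-LDP mechanism $M$, there are $a,p\in(0,1)$ satisfying (1), mechanisms $M^0,M^1$, and a distribution $\nu$ such that, for every $x$,

$$M(\cdot|x)=pM^1(\cdot|x)+(1-p)M^0(\cdot|x),\qquad \nu=aM^1(\cdot|x)+(1-a)M^0(\cdot|x).$$

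*Proof.* See Appendix A.

Thus $M$ tosses a coin of bias $p$, and it would leak nothing if the bias were $a$. Apply the lemma to each $M_i$. Draw $b\in\{0,1\}^k$ from some law $P$, and then draw the reports $y_i\sim M_i^{b_i}(\cdot|x)$ independently. Suppose that

$$c\,\pi_a\le P\le\Lambda c\,\pi_a\quad\text{for some }c>0.\tag{2}$$

Then, for every $x$, the probability of $y$ lies between $c\prod_i\nu_i(y_i)$ and $\Lambda c\prod_i\nu_i(y_i)$. Hence the composition is $(\ln\Lambda)$-LDP. It is $r$-faithful if $P$ and $\pi_p$ agree on every set of at most $r$ coordinates. The next lemma shows that such compositions are optimal in the worst case.

**Lemma 2 (Dual Formula).** We have

$$e^{\epsilon_r^*}=\sup_{p,f}R(f),\qquad R(f)=\frac{\mathbb E_af^-}{\mathbb E_af^+}.$$

Here $p$ ranges over $(0,1)^k$, and $a_i$ is determined from $p_i$ and $\epsilon_i$ by (1). The function $f:\{0,1\}^k\to\mathbb R$ is nonzero, has degree at most $r$, and satisfies $\mathbb E_pf=0$.

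*Proof.* See Appendix B.

### 5.2 Perturbation Mechanism and Its Optimality

Let $k\ge2$, let all budgets equal $\epsilon_0$, and put $\lambda=e^{\epsilon_0}$. For an integer-valued random variable $N$, define

$$h(N)=\max_{g:\mathbb Z\to[0,1]}\mathbb E[g(N+1)-\lambda g(N)]=\sum_m\big(\Pr(N=m-1)-\lambda\Pr(N=m)\big)^+.$$

For $1\le j\le k-1$, let $B_j\sim\mathrm{Bin}\big(k-1,\frac{j}{j+\lambda(k-j)}\big)$, and set

$$h_j=\Pr(B_j\ge j)-\lambda\Pr(B_j\ge j+1),\qquad h^*=\min_jh_j.$$

The following two lemmas hold for every $\lambda\ge1$.

**Lemma 3 (Worst-Case Coins).** We have $h(B_j)=h_j$. The minimum of $h(N)$ over all sums $N$ of $k-1$ independent Bernoulli variables is $h^*$.

*Proof.* See Appendix C.

**Lemma 4 (A Common Weight Function).** Let $a\in(0,1)^k$, $b\sim\pi_a$ and $N_{-i}=|b|-b_i$. There is a single function $g:\{0,\dots,k\}\to[0,1]$ such that

$$\mathbb E[g(N_{-i}+1)-\lambda g(N_{-i})]\ge h^*\quad\text{for all }i.\tag{3}$$

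*Proof.* See Appendix D.

Lemma 4 replaces the missing symmetry. However different the coins are, one function of their sum serves all of them. The reason is that any mixture of the laws of the $N_{-i}$ is again the law of a sum of $k-1$ independent coins.

---

**Algorithm 1: Correlated-Coin Composition**

**Input:** $\epsilon_0$-LDP mechanisms $M_1,\dots,M_k$ and a record $x$.

1. Obtain $a_i,p_i,M_i^0,M_i^1$ from Lemma 1. Set $\Lambda=1+(\lambda-1)/h^*$.
2. Find $g$ satisfying (3) by linear programming.
3. Draw $b$ with probability proportional to $\big(1+(\Lambda-1)g(|b|)\big)\pi_a(b)$. Let $p_i'=\Pr(b_i=1)$.
4. Independently for each $i$, with probability $(p_i'-p_i)/(p_i'-a_i)$, replace $b_i$ by a fresh $\mathrm{Bernoulli}(a_i)$ bit.
5. Return $y_i\sim M_i^{b_i}(\cdot|x)$ for each $i$.

---

Steps 1–4 do not read $x$, so they can run before the data exist. Given the decompositions, steps 2–4 take time polynomial in $k$, using dynamic programming over partial sums of the coins.

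**Theorem 2 (Optimal Budget Composition).** Algorithm 1 is a 1-faithful composition and satisfies $(\ln\Lambda)$-LDP. No smaller budget suffices for all $\epsilon_0$-LDP mechanisms. Explicitly, with $z_j=j/(\lambda(k-j))$,

$$e^{\epsilon_1^*}=1+\frac{\lambda-1}{h^*}=\max_{1\le j\le k-1}\ \frac{\sum_{m<j}(j-m)\binom km z_j^m}{\sum_{m>j}(m-j)\binom km z_j^m}.\tag{4}$$

*Proof.* See Appendix E.

**Interpretation of Theorem 2.** The $j$-th ratio is forced by $k$ copies of UE with $p=j/k$, applied to separate attributes with a large domain. The ratio with $j=k/2$ corresponds to OUE, the key mechanism of optimized PCKV-UE.

For $k=2$, formula (4) equals $\lambda^2$. For $k=3$, the two ratios are $4\lambda^3/(3\lambda+1)$ and $\lambda^2(\lambda+3)/4$, and the second is larger. Since it is less than $\lambda^3$, sequential composition is suboptimal for every $k\ge3$ and every $\epsilon_0$.

**Corollary 1 (Limiting Budgets).** Let $j=\lfloor k/2\rfloor$ and

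$$c_k=\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j}\sim\sqrt{\frac2{\pi k}}.$$

(i) For fixed $k$, we have $\epsilon_1^*/\epsilon_0\to1/c_k$ as $\epsilon_0\to0$.

(ii) If $\epsilon_0=\mu/\sqrt k$ with $\mu$ fixed and $k\to\infty$, then $e^{\epsilon_1^*}\to\mathbb E(Z+\mu/2)^+/\mathbb E(Z-\mu/2)^+$, where $Z$ is standard normal.

**Corollary 2 (Mean Absolute Deviation).** Independent integrable variables $X_1,\dots,X_k$ with mean zero satisfy

$$\mathbb E\Big|\sum_iX_i\Big|\ge c_k\sum_i\mathbb E|X_i|.$$

*Proofs.* See Appendix F.

Mattner [13] showed that $c_k$ is the optimal constant for identically distributed summands. Corollary 2 shows that dropping this assumption costs nothing.

**Using Theorem 2 to Allocate Budget.** Given a total budget $\epsilon$, we choose the largest $\epsilon_0$ for which (4) is at most $e^\epsilon$. For small $\epsilon$, each collector receives about $c_k\epsilon$ instead of $\epsilon/k$.

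### 5.3 Unequal Budgets and Joint Statistics

Let $\mu=(\sum_i\epsilon_i^2)^{1/2}$.

**Theorem 3 (Unequal Budgets).**

$$e^{\epsilon_1^*}\le1+\sqrt2\,(e^\mu-1)\exp\big(\sqrt2\mu+\mu^2/8\big).$$

*Proof.* See Appendix G.

**Theorem 4 (Preserving $r$-Way Statistics).** For $1\le r\le k$,

$$\epsilon_r^*\le4\mu\sqrt{r+1}+2\mu^2.$$

If all budgets equal $\epsilon_0$, then also

$$\epsilon_r^*\ge\max\Big\{\frac{\epsilon_0\sqrt{kr}}{2e},\ k\ln\cosh\frac{\epsilon_0}2\Big\}.$$

In particular, $\epsilon_r^*=\Theta(\epsilon_0\sqrt{kr}+k\epsilon_0^2)$ for $\epsilon_0\le1$.

*Proof.* See Appendix H.

**Interpretation of Theorems 3 and 4.** Theorem 3 gives $\sqrt2\mu+O(\mu^2)$ for small $\mu$, and two equal budgets require exactly $\sqrt2\mu$. It gives $\mu^2/8+O(\mu)$ for large $\mu$, and the second lower bound in Theorem 4 tends to $\mu^2/8$ when $\epsilon_0=\mu/\sqrt k$ and $k\to\infty$. Thus neither constant can be lowered. For comparison, the leading term for many independent randomized responses is $\mu^2/2$, even with a fixed $\delta\in(0,1)$ [5, 11].

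Under Theorem 4, any $r$ collectors together see exactly what they would see with independent noise. The parameter $r$ plays the role that $\ln(1/\delta)$ plays in advanced composition.

## 6 Evaluation

A faithful composition leaves each collector's accuracy unchanged, so we compare only budgets. Table 1 evaluates (4).

**Table 1:** Total budget of $k$ mechanisms with $\epsilon_0=\ln2$.

| $k$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Sequential composition | 1.39 | 2.08 | 2.77 | 4.16 | 6.93 |
| Theorem 2 | 1.39 | 1.61 | 1.86 | 2.24 | 2.88 |
| Maximizing $j$ | 1 | 2 | 2 | 3 | 6 |

For ten reports, the worst likelihood ratio falls from 1024 to about 17.8. Ten independent randomized responses reach the same budget only with $\delta\approx0.24$. The last column also shows that OUE is not always the worst case for even $k$.

## 7 Conclusion

We determined the least budget at which $k$ LDP mechanisms of equal budget can be run together without changing any of their output distributions. For unequal budgets and for $r\ge2$, we gave an exact dual formula and explicit bounds, but no closed form. Our results assume that the mechanisms are fixed in advance. Finding the exact budget when they are revealed one at a time is left for future work.

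## Appendix A. Proof of Lemma 1

If $M$ does not depend on $x$, take $M^0=M^1=M$ and any $a,p$ satisfying (1).

Otherwise, let $\lambda=e^\epsilon$, $u(y)=\min_xM(y|x)$, $m=\sum_yu(y)$ and $\nu=u/m$. By LDP,

$$M(y|x)=m\nu(y)\big(1+(\lambda-1)t(x,y)\big)\quad\text{for some }t(x,y)\in[0,1].$$

Summing over $y$ shows that $a=\sum_y\nu(y)t(x,y)$ does not depend on $x$. If $a$ were 0 or 1, then $M(\cdot|x)=\nu$ for all $x$, so $a\in(0,1)$. Put $M^1=\nu t/a$ and $M^0=\nu(1-t)/(1-a)$. Then

$$aM^1+(1-a)M^0=\nu,\qquad M=m\lambda a\,M^1+m(1-a)M^0.$$

Take $p=m\lambda a$, so that $1-p=m(1-a)$ and (1) holds. ∎

## Appendix B. Proof of Lemma 2

**Upper bound.** Let $\Lambda=\sup R(f)$. Since $R(-f)=1/R(f)$, we have $\Lambda\ge1$. Fix the mechanisms and their decompositions. Let $V$ be the space of functions of degree at most $r$ with $\mathbb E_pf=0$.

As $L$ ranges over functions $\{0,1\}^k\to[1,\Lambda]$, the functionals $f\mapsto\mathbb E_a[Lf]$ on $V$ form a compact convex set. If it missed zero, separation would give $f\in V$ with $\mathbb E_a[Lf]<0$ for every $L$. Taking $L=\Lambda$ where $f>0$ and $L=1$ elsewhere would give $R(f)>\Lambda$, a contradiction.

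Hence some law $P\propto L\pi_a$ gives mean zero to all of $V$. In particular, $\mathbb E_P\prod_{i\in I}b_i=\prod_{i\in I}p_i$ for $|I|\le r$, so $P$ has the required marginals. It also satisfies (2).

**Lower bound.** Suppose that budget $\ln\Lambda$ always suffices, and fix $p$ and $f$. Let $x\in[d]^k$, and let $M_i$ apply UE with parameters $(p_i,a_i)$ to $x_i$. Let $M$ be an $r$-faithful $(\ln\Lambda)$-LDP composition. Put $u(y)=\min_xM(y|x)$, so that $u\le M(\cdot|x)\le\Lambda u$ and $\sum_yu(y)\ge1/\Lambda$.

Let $s(x,y)=f(y_1[x_1],\dots,y_k[x_k])$. By faithfulness, for each $x$,

$$0=\sum_yM(y|x)s(x,y)\le\sum_yu(y)\big(\Lambda s(x,y)^+-s(x,y)^-\big).$$

Average over uniform $x$. For fixed $y$, the bits $y_i[x_i]$ are independent with means $\bar y_i$, the fractions of ones in $y_i$. Hence

$$\sum_yu(y)\Phi(\bar y)\ge0,\qquad\text{where }\Phi(q)=\mathbb E_q[\Lambda f^+-f^-].$$

For any fixed input $x_0$, it follows that

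$$\Phi(a)\ge-\Lambda\sum_yM(y|x_0)\,|\Phi(\bar y)-\Phi(a)|.$$

Each $y_i$ has the UE law, so $\bar y\to a$ in probability as $d\to\infty$. Since $\Phi$ is a fixed polynomial, the right side tends to zero. Thus $\Phi(a)\ge0$, that is, $\Lambda\ge R(f)$. ∎

## Appendix C. Proof of Lemma 3

Put $n=k-1$. Let $N$ have Bernoulli parameters $u\in[0,1]^n$, and write $\gamma_m=\Pr(N=m-1)-\lambda\Pr(N=m)$. The support of $N$ is an interval. By Newton's inequalities, $\Pr(N=m-1)/\Pr(N=m)$ is strictly increasing on it. Ignoring indices at which both probabilities vanish, the $\gamma_m$ are therefore first negative and then positive, with at most one zero in between.

**Step 1. Reduce to identical coins.** Among the minimizers of $h$, choose one that maximizes $\sum_iu_i$ and, subject to this, maximizes $\sum_{i<l}u_iu_l$. Suppose that two parameters in $(0,1)$ differ, say $u_1\ne u_2$.

Then $(s,t)=(u_1+u_2,u_1u_2)$ can vary in an open neighborhood without changing the support, and every $\gamma_m$ is affine in $(s,t)$. Choose a line through $(s,t)$ on which the one vanishing $\gamma_m$, if any, stays zero. Near $(s,t)$, the function $h$ is affine on this line, so it is constant there by minimality.

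If $s$ varies along the line, we can increase $\sum_iu_i$. Otherwise $t$ varies, and we can increase $\sum_{i<l}u_iu_l$ while keeping $\sum_iu_i$ fixed. Both contradict our choice.

So some minimizer is a constant plus $\mathrm{Bin}(n',a)$, with $0\le n'\le n$ and $a\in(0,1)$. Shifting $N$ does not change $h$. Adding an independent variable $W$ cannot increase it, because $m\mapsto\mathbb Eg(m+W)$ again takes values in $[0,1]$. Hence $\mathrm{Bin}(n,a)$ is also a minimizer.

**Step 2. Locate the bias.** Suppose that none of $\gamma_1,\dots,\gamma_n$ vanishes at $a$. Then there is $j\in\{0,\dots,n\}$ such that, for $z$ near $a$,

$$h(\mathrm{Bin}(n,z))=\Pr(\mathrm{Bin}(n,z)\ge j)-\lambda\Pr(\mathrm{Bin}(n,z)\ge j+1).$$

The derivative of the right side is

$$n\big[\Pr(\mathrm{Bin}(n-1,z)=j-1)-\lambda\Pr(\mathrm{Bin}(n-1,z)=j)\big].$$

It is negative for $j=0$ and positive for $j=n$. Otherwise it has the sign of $j(1-z)-\lambda(n-j)z$, which changes only from positive to negative. In no case is there a local minimum in $(0,1)$, a contradiction.

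Thus $\gamma_j=0$ for some $1\le j\le n$, which is equivalent to $a=j/(j+\lambda(k-j))$. At any such bias, $h=\sum_{m>j}\gamma_m=h_j$. ∎

## Appendix D. Proof of Lemma 4

By the minimax theorem,

$$\max_g\min_i\mathbb E[g(N_{-i}+1)-\lambda g(N_{-i})]=\min_\theta h(N_\theta),$$

where $\theta$ is a probability vector and $N_\theta$ has law $\sum_i\theta_i\,\mathrm{Law}(N_{-i})$. The generating function of $N_\theta$ is

$$G(z)=\prod_l(1-a_l+a_lz)\cdot\sum_i\frac{\theta_i}{1-a_i+a_iz}.$$

If $\operatorname{Im}z>0$, the product is nonzero and the sum has negative imaginary part. So $G$ has no root in the upper half-plane and, by conjugation, has only real roots.

Moreover, $G$ has degree $k-1$ and positive coefficients, so its roots are negative. Since $G(1)=1$, it factors as $\prod_{l=1}^{k-1}(1-u_l+u_lz)$ with $u_l\in(0,1)$. Hence $N_\theta$ is distributed as a sum of $k-1$ independent Bernoulli variables, and Lemma 3 gives $h(N_\theta)\ge h^*$. ∎

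## Appendix E. Proof of Theorem 2

**Step 1. Faithfulness.** Let $L=1+(\Lambda-1)g$. By (3),

$$\mathbb EL(N_{-i}+1)-\lambda\mathbb EL(N_{-i})\ge1-\lambda+(\Lambda-1)h^*=0.$$

Therefore

$$\frac{p_i'}{1-p_i'}=\frac{a_i}{1-a_i}\cdot\frac{\mathbb EL(N_{-i}+1)}{\mathbb EL(N_{-i})}\ge\frac{p_i}{1-p_i}.$$

So $p_i'\ge p_i>a_i$, and step 4 of the algorithm is well defined. After that step, $b_i$ has mean exactly $p_i$.

**Step 2. Privacy.** The law drawn in step 3 satisfies (2), since $1\le L\le\Lambda$. Step 4 applies a Markov kernel that preserves $\pi_a$, so (2) still holds afterwards.

**Step 3. Optimality.** In Lemma 2, take every $p_i$ equal to $p=j/k$. Then every $a_i$ equals $a=j/(j+\lambda(k-j))$. Let $f=|b|-j=\sum_i(b_i-p)$. Since $(1-a)p=\lambda a(1-p)$, every function $g$ satisfies

$$\mathbb E_a[g(|b|)f]=ka(1-p)\,\mathbb E[g(B_j+1)-\lambda g(B_j)].$$

Maximizing over $0\le g\le1$ gives $\mathbb E_af^+=ka(1-p)h_j$. Taking $g=1$ gives $\mathbb E_af=-ka(1-p)(\lambda-1)$. Hence

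$$R(f)=1+\frac{\lambda-1}{h_j}.$$

This is also the $j$-th ratio in (4), because $a/(1-a)=z_j$. Maximizing over $j$ completes the proof. ∎

## Appendix F. Proofs of Corollaries 1 and 2

**Corollary 1(i).** Each $h_j$ is continuous in $\lambda$. At $\lambda=1$,

$$h_j=\Pr(\mathrm{Bin}(k-1,j/k)=j)=\Pr(\mathrm{Bin}(k,j/k)=j),$$

$$\frac{h_{j+1}}{h_j}=\frac{(1+1/j)^j}{(1+1/(k-j-1))^{k-j-1}}\qquad(1\le j\le k-2).$$

Since $(1+1/j)^j$ is increasing, the minimum is at $j=\lfloor k/2\rfloor$. So $h^*=c_k$ at $\lambda=1$, and the claim follows from (4).

**Corollary 1(ii).** Take any sequence $j=j(k)$. Let $T=\mathrm{Bin}(k,j/k)-j$, with variance $\sigma^2\in[1/2,k/4]$. The $j$-th ratio in (4) equals

$$\mathbb E[T^-e^{-\epsilon_0T}]\big/\mathbb E[T^+e^{-\epsilon_0T}].$$

Pass to a subsequence on which $\epsilon_0\sigma\to t\in[0,\mu/2]$. Hoeffding's bound $\mathbb Ee^{sT}\le e^{ks^2/8}$ shows that $(|T|/\sigma)e^{\epsilon_0|T|}$ is uniformly integrable.

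If $t>0$, then $\sigma\to\infty$. By the central limit theorem, the ratio tends to

$$\frac{\mathbb E[Z^-e^{-tZ}]}{\mathbb E[Z^+e^{-tZ}]}=\frac{\mathbb E(Z+t)^+}{\mathbb E(Z-t)^+}.$$

If $t=0$, then $\epsilon_0T\to0$ in probability. Also $\mathbb ET^4\le3\sigma^4+\sigma^2\le5\sigma^4$, so Hölder's inequality gives $\mathbb ET^+=\mathbb ET^-\ge\sigma/(2\sqrt5)$. The ratio therefore tends to 1, which agrees with the same formula.

The limit increases with $t$, and $j=\lfloor k/2\rfloor$ gives $t=\mu/2$. ∎

**Corollary 2.** Let $b_i=\mathbf 1[X_i>0]$, or an independent fair bit if $X_i=0$ almost surely. Take $g$ from Lemma 4 with $\lambda=1$. Then

$$\mathbb E[g(|b|)X_i]=\tfrac12\mathbb E|X_i|\cdot\mathbb E[g(N_{-i}+1)-g(N_{-i})]\ge\tfrac12c_k\mathbb E|X_i|.$$

Sum over $i$, and use $\mathbb E[g(|b|)S]\le\mathbb ES^+=\frac12\mathbb E|S|$ for $S=\sum_iX_i$. ∎

## Appendix G. Proof of Theorem 3

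In Lemma 2 with $r=1$, we have $f=\sum_iw_i(b_i-p_i)$. Put $v_i=p_i(1-p_i)$. The $i$-th summand has mean absolute value $m_i=2|w_i|v_i$ under $\pi_p$. Let $\|m\|$ be the Euclidean norm.

**Step 1. Show that $\mathbb E_p|f|\ge\|m\|/\sqrt2$.** Jensen's inequality gives $\mathbb E_p|f|\ge m_i$ for each $i$. After discarding zero summands, we may therefore assume that $s_i=\|m\|^2/m_i^2>2$ for all $i$. Note that $\sum_i1/s_i=1$.

The characteristic function of the $i$-th summand satisfies $|\varphi_i(t)|^2=1-4v_i+4v_i\cos^2(w_it/2)$. By the weighted AM–GM inequality and the convexity of $z\mapsto z^{s_i/2}$,

$$1-\operatorname{Re}\prod_i\varphi_i(t)\ge\sum_i\frac{1-|\varphi_i(t)|^{s_i}}{s_i}\ge\sum_i\frac{4v_i}{s_i}\big(1-|\cos(w_it/2)|^{s_i}\big).$$

Haagerup [9] proved that $\frac2\pi\int_0^\infty(1-|\cos t|^s)t^{-2}dt\ge\sqrt{s/2}$ for $s\ge2$. Hence

$$\mathbb E_p|f|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\prod_i\varphi_i(t)}{t^2}\,dt\ge\sum_i\frac{m_i}{\sqrt{2s_i}}=\frac{\|m\|}{\sqrt2}.$$

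Equivalently, $\|m\|/2\le\sqrt2\,\mathbb E_pf^+$.

**Step 2. Change the measure.** Let $T=\sum_i\epsilon_i(b_i-p_i)$. Then $\pi_a=e^{-T}\pi_p/\mathbb E_pe^{-T}$, and Hoeffding's lemma gives $\mathbb E_pe^{-T}\le e^{\mu^2/8}$. Flipping $b_i$ changes $f^+$ by at most $|w_i|$, so

$$\mathbb E_p[f^+T]\le\sum_i\epsilon_iv_i|w_i|\le\mu\|m\|/2\le\sqrt2\mu\,\mathbb E_pf^+.$$

Jensen's inequality under the law proportional to $f^+\pi_p$ now gives

$$\mathbb E_af^+\ge e^{-\mu^2/8-\sqrt2\mu}\,\mathbb E_pf^+.$$

Finally, $p_i-a_i=a_i(1-p_i)(e^{\epsilon_i}-1)\le v_i\epsilon_i(e^\mu-1)/\mu$. Therefore

$$|\mathbb E_af|\le(e^\mu-1)\|m\|/2\le\sqrt2(e^\mu-1)\,\mathbb E_pf^+.$$

Substitute the last two displayed bounds into $R(f)=1-\mathbb E_af/\mathbb E_af^+$. ∎

## Appendix H. Proof of Theorem 4

We use the fact that a polynomial of degree at most $r$ in independent fair bits satisfies $\|f\|_2\le e^r\|f\|_1$ [15, Theorem 9.22].

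**Step 1. A bound that is uniform in the biases.** Let $q\in(0,1)^k$ and $T=\sum_i\epsilon_i(b_i-q_i)$. Let $f$ have degree at most $r$, and let $0\le F\le|f|$ with $F\ne0$. We claim that

$$\frac{|\mathbb E_q[FT]|}{\mathbb E_qF}\le2\mu\sqrt{r+\ln\frac{\mathbb E_q|f|}{\mathbb E_qF}}.\tag{5}$$

Write $q_i=\sum_{l\ge1}d_{il}2^{-l}$ in binary, and take independent fair bits $\xi_{il}$. For $l\ge0$, let $b_i^{(l)}$ be the digit $d_{il'}$ at the first $l'>l$ with $\xi_{il'}=1$, and let $q_i^{(l)}$ be its mean. Then $b=b^{(0)}$ has law $\pi_q$, and

$$b_i^{(l-1)}-q_i^{(l-1)}=\big(d_{il}-b_i^{(l)}\big)\big(\xi_{il}-\tfrac12\big)+\tfrac12\big(b_i^{(l)}-q_i^{(l)}\big).$$

Iterating gives

$$T=\sum_{l\ge1}2^{1-l}T_l,\qquad T_l=\sum_i\epsilon_i\big(d_{il}-b_i^{(l)}\big)\big(\xi_{il}-\tfrac12\big).$$

Fix $l$, and let $\mathbb E'$ denote expectation given all bits outside level $l$. Under this conditioning, each $b_i$ is a function of $\xi_{il}$ alone. So $f$ has degree at most $r$ in fair bits, and $\mathbb E'e^{sT_l}\le e^{s^2\mu^2/8}$ for all real $s$.

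Suppose that $\mathbb E'F>0$. The law with density $F/\mathbb E'F$ has relative entropy

$$K\le\ln\frac{\mathbb E'F^2}{(\mathbb E'F)^2}\le2r+2\ln\frac{\mathbb E'|f|}{\mathbb E'F}.$$

The entropy inequality gives $s\,\mathbb E'[FT_l]/\mathbb E'F\le K+s^2\mu^2/8$. Optimizing over $s$ yields

$$|\mathbb E'[FT_l]|\le\mu\,\mathbb E'F\,\sqrt{r+\ln(\mathbb E'|f|/\mathbb E'F)}.$$

The function $z\mapsto\sqrt{r+\ln z}$ is concave and increasing on $[1,\infty)$. Average over the conditioning, applying Jensen's inequality with weights $\mathbb E'F/\mathbb E_qF$. Summing over $l$ with weights $2^{1-l}$ proves (5).

**Step 2. Upper bound.** Take $p$ and $f$ as in Lemma 2. For $s\in[0,1]$, obtain $q(s)$ by multiplying the odds of each $p_i$ by $e^{-s\epsilon_i}$. Put

$$U(s)=\ln\frac{\mathbb E_{q(s)}f^-}{\mathbb E_{q(s)}f^+},$$

so that $U(0)=0$ and $U(1)=\ln R(f)$. The derivative of $\ln\mathbb E_{q(s)}F$ is $-\mathbb E_{q(s)}[FT]/\mathbb E_{q(s)}F$, with $T$ centered at $q(s)$. Applying (5) to $F=f^+$ and $F=f^-$ gives

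$$|U'|\le2\mu\Big(\sqrt{r+\ln(1+e^U)}+\sqrt{r+\ln(1+e^{-U})}\Big)\le4\mu\sqrt{r+1+|U|/2}.$$

Thus $\sqrt{r+1+|U|/2}$ is $\mu$-Lipschitz in $s$, and $|U(1)|\le4\mu\sqrt{r+1}+2\mu^2$.

**Step 3. Lower bound.** Let $p_i=1/2$, $m=\lceil r/2\rceil$, $S=|b|-k/2$ and $f=S^{2m-1}$. Then $f$ has degree at most $r$, and $S$ is symmetric under $\pi_p$. With all expectations under $\pi_p$,

$$R(f)=\frac{\mathbb E\big[|S|^{2m-1}e^{\epsilon_0|S|}\big]}{\mathbb E\big[|S|^{2m-1}e^{-\epsilon_0|S|}\big]}\ge\frac{\mathbb E\big[|S|^{2m-1}e^{\epsilon_0|S|}\big]}{\mathbb E|S|^{2m-1}}.$$

Increasing functions of $|S|$ are positively correlated, so the right side is at least $\mathbb Ee^{\epsilon_0|S|}\ge\cosh^k(\epsilon_0/2)$.

By Jensen's inequality, its logarithm is also at least $\epsilon_0\,\mathbb ES^{2m}/\mathbb E|S|^{2m-1}\ge\epsilon_0\|S\|_{2m}$. Now $2S$ is a sum of $k$ fair signs. Counting only the terms in which $m$ distinct signs each occur twice,

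$$\mathbb E(2S)^{2m}\ge\binom km\frac{(2m)!}{2^m}\ge\Big(\frac{2km}{e^2}\Big)^m.$$

Hence $\|S\|_{2m}\ge\sqrt{kr}/(2e)$, and Lemma 2 completes the proof. ∎
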